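\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\q}{q^{-1}}
\newcommand{\tn}{\hat\theta_N}
\newcommand{\vn}{\hat\vartheta_N}
\newcommand{\vs}{\vartheta^{\star}}
\newcommand{\res}{\hat\varepsilon_N}
\newcommand{\eb}{\bar e}
\newcommand{\Lb}{\bar\Lambda}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_N}
\newcommand{\nn}[1]{\|#1\|_N}
\DeclareMathOperator{\tr}{tr}

\title{Consistent identification of mixed linear networks:\\ an elementary proof for compact parameter sets}
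\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed linear networks combine undirected diffusive couplings with directed links. Kivits and Van den Hof showed that their prediction error estimate is consistent if the predictor is uniformly stable, the model set contains the true system and is identifiable, and the data are informative. The excitation is deterministic and bounded, and the noise is white with bounded moments. Their proof rests on a uniform law of large numbers and on the general convergence theory of prediction error methods. We give a short, self-contained proof that uses neither and never takes the limit of the criterion. An induction on the lag shows that a limit of the estimated predictors differs from the true predictor by a deterministic signal, to which informativity applies directly. We make two customary conventions explicit: the dynamic parameters range over a compact set, and the noise covariance is free and estimated from the residuals. An example shows that the theorem fails if either is dropped.
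\end{abstract}

\noindent\emph{Key words:} System identification; Dynamic networks; Diffusive couplings; Prediction error methods; Consistency

\section{Introduction}\label{section:introduction}
Springs, dampers, and resistors couple the variables of a physical system symmetrically, whereas a digital controller acts in one direction. Prediction error methods are available for networks with directed links \cite{VANDENHOF2013} and for networks with symmetric, diffusive couplings \cite{KIVITS2023}. Kivits and Van den Hof \cite{KIVITS2026} recently treated \emph{mixed networks}, in which both occur. Their main theorem \cite[Theorem~1]{KIVITS2026} concerns model sets with a uniformly stable predictor. It states that the weighted least-squares estimate is consistent if the model set contains the true system, the data are informative, and the model set is network identifiable.

The proof in \cite{KIVITS2026}, like its predecessor in \cite{KIVITS2023}, applies the theory of Ljung \cite{LJUNG1978,LJUNG1999}. The criterion converges uniformly in the parameters by \cite[Theorem~2B.1]{LJUNG1999}. Its limit is minimised by splitting the prediction error into three uncorrelated terms, and \cite[Theorem~8.3]{LJUNG1999} then determines the limit of the estimate. Most of the work lies in the cited theorems. Recent results on subnetworks appeal to the same theory \cite{MATA2026}. The classical arguments of Jennrich \cite{JENNRICH1969} and Hannan \cite{HANNAN1973} also pass through a limit criterion.

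A second approach compares the cost at the estimate directly with the cost at the true parameter. It is well established in nonlinear regression \cite{WU1981,LAI1994,SKOURAS2000}, where the excitation condition is imposed on the observed path; see also the martingale arguments in \cite{LJUNG1976}. The comparison shows that the difference between the two predictors has small \emph{sample} power. Informativity, however, concerns its \emph{expected} power. In the finite-sample analysis of \cite{STAMOULI2024}, the two are connected by concentration inequalities, under stronger assumptions than those of \cite{KIVITS2026}.

The objective of this paper is to prove the consistency theorem without any limit theorem for the power of filtered noise. A signal of vanishing sample power has vanishing correlation with every delayed copy of the innovation. Taking the delays one at a time removes all node signals from the difference between the predictors. What remains is deterministic, so its sample power equals its expected power. The use of convergent subsequences is taken from \cite{JENNRICH1969,HANNAN1973} and the comparison of costs from the second approach. Reading off an impulse response by correlation with white noise is classical \cite[Section~6.1]{LJUNG1999}. Our contribution is to use that correlation in place of the uniform law of large numbers.

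Two conventions are left implicit in \cite{KIVITS2026}: compactness of the parameter set, as in \cite{LJUNG1999}, and estimation of the noise covariance from the residuals, as in \cite{KIVITS2023}. We state both and show that neither can be omitted.

Sections~\ref{section:model} and~\ref{section:identification} recall the network model and the estimator. Section~\ref{section:consistency} derives the theorem from two propositions, which are proved in full in the appendices. Section~\ref{section:discussion} examines the conventions and the scope of the argument, and Section~\ref{section:conclusion} gives the conclusions.

The following notation is used. The delay operator is $\q$, and a proper filter is expanded as $X(q)=\sum_{k\ge0}X_kq^{-k}$. It is monic if $X_0=I$ and stable if $\sum_k|X_k|<\infty$, where $|\cdot|$ is the Euclidean norm or the induced matrix norm. For vector signals $x$ and $y$,
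\[
 \ip{x}{y}:=\frac1N\sum_{t=1}^Nx(t)y^\top(t),\qquad \nn{x}^2:=\tr\ip{x}{x},\qquad \bar\E|x|^2:=\lim_{N\to\infty}\E\nn{x}^2 .
\]
The Cauchy--Schwarz inequality gives $|\ip{x}{y}|\le\nn{x}\nn{y}$.

\section{Network model}\label{section:model}
\begin{definition}[Mixed network model \cite{KIVITS2026}]\label{def:model}
The node signals $w(t)\in\mathbb{R}^L$ and excitation signals $r(t)\in\mathbb{R}^K$, $t\in\mathbb{Z}$, of a mixed network satisfy
\begin{equation}\label{eq:model}
 A(\q)w(t)=B(\q)r(t)+G(q)w(t)+F(q)e(t),
\end{equation}
where
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
 \item $A$ and $B$ are polynomial, and $A$ is symmetric with a stable inverse.
 \item $G$ is rational and proper with zero diagonal, and $\Upsilon:=A-G$ has a proper and stable inverse.
 \item $F$ is rational and monic, and both $F$ and $F^{-1}$ are stable.
 \item $r$ is deterministic and bounded.
 \item $e$ is white noise in the sense of \cite{LJUNG1999}, that is, a sequence of independent zero-mean vectors. It has covariance $\Lambda\succ0$ and bounded fourth moments.
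\end{enumerate}
\end{definition}

In \cite{KIVITS2026}, the network is also connected and grounded, and the noise has bounded moments of an order above four. These further properties will not be needed.

By (2), the leading coefficient $\Upsilon_0$ is invertible. The \emph{innovation} $\eb:=\Upsilon_0^{-1}e$ has covariance $\Lb:=\Upsilon_0^{-1}\Lambda\Upsilon_0^{-\top}\succ0$, and the node signals are
\begin{equation}\label{eq:io}
 w=T_{wr}(q)r+H(q)\eb,\qquad T_{wr}:=\Upsilon^{-1}B,\qquad H:=\Upsilon^{-1}F\Upsilon_0 .
\end{equation}
Both filters are stable, and $H$ is monic. The disturbance $\bar v:=H\eb$ has spectral density $\Phi_{\bar v}(\omega)=H(e^{i\omega})\Lb H^\ast(e^{i\omega})$.

\section{Identification}\label{section:identification}
Let $\mathcal{M}=\{M(\theta),\ \theta\in\Theta\}$ be a set of models $M=(A,B,F,G,\Lambda)$ as in Definition~\ref{def:model}. Write $\theta=(\vartheta,\Lambda)$, where the vector $\vartheta$ collects the unknown coefficients of $A$, $B$, $F$, and $G$, with monic denominators. Let $\D$ be the set of values taken by $\vartheta$. The data $z:=[w^\top\ r^\top]^\top$ come from a system $\mathcal{S}$ of the same form, whose quantities carry a superscript $0$.

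The one-step-ahead predictor of \cite{KIVITS2026} is $W(q,\vartheta)z(t)$, with
\begin{equation}\label{eq:predictor}
 W:=\begin{bmatrix}I-W_w&W_r\end{bmatrix},\qquad W_w:=\Upsilon_0^{-1}F^{-1}\Upsilon,\qquad W_r:=\Upsilon_0^{-1}F^{-1}B .
\end{equation}
The filter $W_w$ is monic, and
\begin{equation}\label{eq:recover}
 H=W_w^{-1},\qquad T_{wr}=W_w^{-1}W_r .
\end{equation}
Each coefficient $W_k(\vartheta)$ is polynomial in $\vartheta$ and in the entries of $\Upsilon_0^{-1}(\vartheta)$, and is therefore continuous on $\D$. The predictor is \emph{uniformly stable} if there are constants $c_k$ with
\begin{equation}\label{eq:stable}
 |W_k(\vartheta)|\le c_k\quad\text{for all }\vartheta\in\D,\qquad \sum_{k\ge0}c_k<\infty .
\end{equation}

The prediction error is $\varepsilon(\vartheta):=w-W(q,\vartheta)z$. Stable filters applied to signals with bounded moments give series that converge absolutely with probability 1, so they may be composed. If $\mathcal{S}=M(\theta^0)$, then \eqref{eq:io} and \eqref{eq:recover} thus give $\varepsilon(\vartheta^0)=\eb$. For a weight $S\succ0$, the estimate and its residual are
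\begin{equation}\label{eq:criterion}
 \vn\in\arg\min_{\vartheta\in\D}\nn{S^{1/2}\varepsilon(\vartheta)}^2,\qquad \res:=\varepsilon(\vn).
\end{equation}
Any minimiser may be chosen. The criterion does not involve $\Lambda$, so a separate rule is needed to complete $\tn=(\vn,\hat\Lambda_N)$.

\begin{assumption}[Conventions]\label{ass:conventions}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
 \item The set $\D$ is compact.
 \item The covariance is free, $\Theta=\D\times\{\Lambda\succ0\}$, and its estimate is
 \begin{equation}\label{eq:Lambda}
  \hat\Lambda_N:=\Upsilon_0(\vn)\,\ip{\res}{\res}\,\Upsilon_0^\top(\vn).
 \end{equation}
\end{enumerate}
\end{assumption}

Part (a) is included in the notion of a uniformly stable model structure in \cite[Section~8.2]{LJUNG1999}, on which the proof in \cite{KIVITS2026} relies. Rule \eqref{eq:Lambda} sets the innovation covariance of the model equal to the sample covariance of the residual, as in \cite[Eq.~(30)]{KIVITS2023}.

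The two main hypotheses of the theorem are those used in \cite{KIVITS2026}.

\begin{definition}[Network identifiability]\label{def:identifiability}
The model set is \emph{globally network identifiable} if any two of its models with the same $T_{wr}$ and the same $\Phi_{\bar v}$ are equal.
\end{definition}

\begin{definition}[Data informativity]\label{def:informativity}
The data are \emph{informative} with respect to $\mathcal{M}$ if $z$ is quasi-stationary and, for all $\vartheta_1,\vartheta_2\in\D$,
\[
 \bar\E\big|[W(q,\vartheta_1)-W(q,\vartheta_2)]z\big|^2=0\quad\Longrightarrow\quad W(q,\vartheta_1)=W(q,\vartheta_2).
\]
\end{definition}

From quasi-stationarity we only use that $\ip{q^{-k}r}{q^{-l}r}$ converges for all $k,l\ge0$.

\section{Consistency of $M(\tn)$}\label{section:consistency}
We call $M(\tn)$ \emph{consistent} if, with probability 1, the sequence $\tn$ is bounded and all its limit points lie in $\Theta^0:=\{\theta\in\Theta\mid M(\theta)=\mathcal{S}\}$. The estimates of $A$, $B$, and $\Lambda$ and of every impulse response coefficient of $F$ and $G$ then tend to their true values. If $\Theta^0=\{\theta^0\}$, consistency means $\tn\to\theta^0$. In that case, and also whenever no point of $\Theta^0$ has a pole-zero cancellation on the unit circle, the frequency responses converge at all but finitely many frequencies.

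Probability enters only through the following statement about the true system, in which no model parameter appears.

\begin{proposition}[Sample correlations]\label{prop:correlations}
Let $c_k\ge0$ be summable and put $\rho_k:=\sup_N\big(\nn{q^{-k}z}+\nn{q^{-k}\eb}\big)$. With probability 1, the following hold:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
 \item Every $\rho_k$, $k\ge0$, is finite, and $\sum_kc_k\rho_k<\infty$.
 \item $\ip{\eb}{\eb}\to\Lb^0$ and, for all $j,k\ge0$,
 \[
  \ip{q^{-k}r}{q^{-j}\eb}\to0,\qquad
  \ip{q^{-k}w}{q^{-j}\eb}\to\begin{cases}\Lb^0&\text{if }k=j,\\0&\text{if }k>j.\end{cases}
 \]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:correlations}.
\end{proof}

Each limit in (b) is an average of uncorrelated terms. Correlations of $w$ with itself or with earlier innovations are not needed. The next result follows by a deterministic argument on a single realisation, and it does not use Assumption~\ref{ass:conventions}.

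\begin{proposition}[Limit predictor]\label{prop:limit}
Let the predictor be uniformly stable, let $\mathcal{S}=M(\theta^0)$ with $\theta^0\in\Theta$, and let the data be informative. With probability 1, along every subsequence on which $\vn$ converges to a point $\vs\in\D$,
\[
 W(q,\vs)=W(q,\vartheta^0)\qquad\text{and}\qquad\ip{\res}{\res}\to\Lb^0 .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

The proof uses one correlation formula twice. Write the difference between the two predictors as $\delta=P(q)w+Q(q)r$. If the first $j$ coefficients of $P$ vanish, the correlation of $\delta$ with $q^{-j}\eb$ tends to $P_j\Lb^0$. At $j=0$ this removes the cross term in the criterion, so that $\delta$ has vanishing sample power. At $j=1,2,\ldots$ it then removes the coefficients of $P$ one by one.

\begin{theorem}[Consistency {\cite[Theorem~1]{KIVITS2026}}]\label{thm:consistency}
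Let $\mathcal{M}$ have a uniformly stable predictor, let $S\succ0$, and adopt the conventions of Assumption~\ref{ass:conventions}. Suppose that
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
 \item $\mathcal{S}=M(\theta^0)$ for some $\theta^0\in\Theta$;
 \item $z$ is informative with respect to $\mathcal{M}$;
 \item $\mathcal{M}$ is globally network identifiable.
\end{enumerate}
Then $M(\tn)$ is consistent.
\end{theorem}
\begin{proof}
Fix a realisation for which Proposition~\ref{prop:limit} holds. By compactness, every subsequence has a further subsequence on which $\vn\to\vs\in\D$. Along it, Proposition~\ref{prop:limit} and \eqref{eq:Lambda} give
\[
 \tn\to\theta^\star:=\big(\vs,\ \Upsilon_0(\vs)\Lb^0\Upsilon_0^\top(\vs)\big)\in\Theta .
\]
The models $M(\theta^\star)$ and $M(\theta^0)$ have the same predictor and the same innovation covariance. By \eqref{eq:recover}, they have the same $T_{wr}$ and $\Phi_{\bar v}$, and Condition~(3) gives $\theta^\star\in\Theta^0$. The first subsequence was arbitrary, so $\tn$ is bounded and all its limit points lie in $\Theta^0$. In particular, $\hat\Lambda_N\succ0$ for all large $N$.
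\end{proof}

\section{Discussion}\label{section:discussion}
Assumption~\ref{ass:conventions} is not written out in \cite{KIVITS2026}. The theorem becomes false if either part is simply removed.

\begin{example}[Role of the conventions]\label{ex:conventions}
Consider the single node $aw(t)=br(t)+e(t)$ with $r(t)\equiv1$, Gaussian noise, and $(a^0,b^0,\Lambda^0)=(1,1,1)$. Here $W=[\,0\ \ b/a\,]$, $T_{wr}=b/a$, and $\Phi_{\bar v}=\Lambda/a^2$. Let
\[
 \D_1:=\{(1,1)\}\cup\{(2,b)\mid1\le b\le3\},\qquad \D_2:=\D_1\setminus\{(2,2)\},
\]
and take $\Theta=\D_1\times\{1\}$ or $\Theta=\D_2\times(0,\infty)$. Both model sets contain the true system and have a uniformly stable predictor, and the data are informative for both. The first is identifiable because $\Phi_{\bar v}$ determines $a$, and the second because $b/a$ determines $(a,b)$. The first violates only part (b) of Assumption~\ref{ass:conventions}. The second, with rule \eqref{eq:Lambda}, violates only part (a).

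With probability 1, the sample mean $\bar w_N$ of $w$ tends to $1$ and never equals $1$. In both cases the minimiser of \eqref{eq:criterion} is therefore $(2,2\bar w_N)$ for large $N$. It converges to $(2,2)\ne(a^0,b^0)$.
\end{example}

\begin{remark}[Constrained covariance]
The argument also settles the case of an arbitrary compact $\Theta$, in which $\Lambda$ may be fixed or tied to $\vartheta$. Keep uniform stability and Conditions (1)--(3), and let $\tn\in\Theta$ minimise the criterion. By Proposition~\ref{prop:limit} and compactness, $\ip{\res}{\res}\to\Lb^0$ and every limit point $\theta^\star$ has the true predictor. By \eqref{eq:recover} and Condition~(3), $\theta^\star\in\Theta^0$ exactly when $\Lb(\theta^\star)=\Lb^0$. Hence $M(\tn)$ is consistent if and only if $\Lb(\tn)-\ip{\res}{\res}\to0$ with probability 1, that is, if and only if \eqref{eq:Lambda} holds asymptotically.
\end{remark}

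\begin{remark}[Initial conditions]
Let $z_-$ equal $z$ for $t\le0$ and zero afterwards. Starting the predictor from rest changes every $\varepsilon(\vartheta)$ by at most $\sum_kc_k\nn{q^{-k}z_-}$ in the norm $\nn{\cdot}$. Each term tends to zero and is at most $c_k\rho_k$, so the sum tends to zero. Relations \eqref{eq:freeze} and \eqref{eq:basic} in Appendix~\ref{app:limit} therefore remain valid, and so does the theorem.
\end{remark}

The proof uses a scalar strong law for orthogonal variables (Lemma~\ref{lem:slln}), the Cauchy--Schwarz and triangle inequalities, and dominated convergence for series. These replace the uniform law of large numbers, the analysis of the limit criterion, and the theorem on convergence of its minimisers. The saving relies on two hypotheses of \cite{KIVITS2026}: the true system lies in the model set, and $r$ is deterministic. Feedback through $G$ is covered. Undermodelling and feedback from $w$ to $r$, which the general theory in \cite{LJUNG1999} also treats, are not. The sufficient conditions for identifiability and informativity and the multi-step algorithm in \cite{KIVITS2026} are separate results, which are neither used nor reproved here.

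\section{Conclusions}\label{section:conclusion}
The consistency theorem for mixed linear networks has been proved from first principles, under its original conditions and the customary conventions of a compact set of dynamic parameters and a residual-based covariance estimate. Correlation with the delayed innovations shows that the limiting difference between the predictors contains no noise. Informativity can then be applied on the observed path, and convergence of the criterion is not needed.

\appendix
\section{Proof of Proposition~\ref{prop:correlations}}\label{app:correlations}
We use Rajchman's strong law \cite[Theorem~5.1.2]{CHUNG2001}. Its classical proof along the squares also gives a maximal bound.

\begin{lemma}[Orthogonal sequences]\label{lem:slln}
Let $x(1),x(2),\ldots$ be real random variables with $\E x(t)^2\le\sigma^2$ and $\E x(t)x(s)=0$ for $t\ne s$. Then $m_N:=\frac1N\sum_{t=1}^Nx(t)$ tends to zero with probability 1, and $\E\sup_N|m_N|\le4\sigma$.
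\end{lemma}
\begin{proof}
For $n^2\le N<(n+1)^2$,
\[
 |m_N|\le u_n:=|m_{n^2}|+\frac1{n^2}\sum_{t=n^2+1}^{n^2+2n}|x(t)| .
\]
Orthogonality and Minkowski's inequality give $(\E u_n^2)^{1/2}\le\sigma/n+2\sigma/n$. Thus $\E\sum_nu_n^2\le9\sigma^2\pi^2/6\le16\sigma^2$, which implies both claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:correlations}]
By \eqref{eq:io}, $w$ has bounded fourth moments, and $w(s)-\eb(s)$ depends only on the noise before time $s$. Fix $j,k\ge0$, put $s=t-j$, and consider the matrices
\[
 \eb(s)\eb^\top(s)-\Lb^0,\qquad w(s)\eb^\top(s)-\Lb^0,\qquad r(t-k)\eb^\top(s),\qquad w(t-k)\eb^\top(s),
\]
the last one only for $k>j$. Each is a function of the noise up to time $s$ and has conditional mean zero given the noise before time $s$. Every entry is therefore an orthogonal sequence in $t$. Its second moments are bounded by a constant $\sigma^2$ that does not depend on $t$, $j$, or $k$. Applying Lemma~\ref{lem:slln} to these countably many sequences gives (b).

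For the diagonal of the first matrix, the lemma also gives $\E\sup_N\nn{q^{-j}\eb}^2\le\tr\Lb^0+4L\sigma$ for all $j\ge0$. Since $r$ is bounded, \eqref{eq:io} yields a constant $C$ with
\[
 \nn{q^{-k}z}\le C+\sum_{i\ge0}|H_i^0|\,\nn{q^{-k-i}\eb}.
\]
Hence $\sup_k\E\rho_k<\infty$ and $\E\sum_kc_k\rho_k<\infty$, which gives (a).
\end{proof}

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}
Fix a realisation for which $\varepsilon(\vartheta^0)=\eb$ and Proposition~\ref{prop:correlations} holds with the $c_k$ of \eqref{eq:stable}. Fix any subsequence on which $\vn\to\vs\in\D$; limits are taken along it. Define
\[
 \begin{bmatrix}P(q)&Q(q)\end{bmatrix}:=W(q,\vartheta^0)-W(q,\vs),\qquad \delta:=P(q)w+Q(q)r .
\]
Then $\varepsilon(\vs)=\eb+\delta$, and $P_0=0$ because every $W_w$ is monic.

\paragraph{(a) Compare with the true parameter.}
Each $W_k$ is continuous, so
\begin{equation}\label{eq:freeze}
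 \nn{\res-\eb-\delta}\le\sum_{k\ge0}|W_k(\vn)-W_k(\vs)|\,\rho_k\to0
\end{equation}
by dominated convergence, with summable bound $2c_k\rho_k$. The minimality of $\vn$ gives $\nn{S^{1/2}\res}\le\nn{S^{1/2}\eb}$, and hence $\nn{S^{1/2}(\eb+\delta)}\le\nn{S^{1/2}\eb}+o(1)$. As $\nn{\eb}\le\rho_0$, squaring yields
\begin{equation}\label{eq:basic}
 \nn{S^{1/2}\delta}^2\le-2\tr\big(S\ip{\delta}{\eb}\big)+o(1).
\end{equation}

\paragraph{(b) Correlate with the delayed innovations.}
Let $j\ge0$ be such that $P_k=0$ for all $k<j$. Then
\begin{equation}\label{eq:key}
 \ip{\delta}{q^{-j}\eb}=\sum_{k\ge j}P_k\ip{q^{-k}w}{q^{-j}\eb}+\sum_{k\ge0}Q_k\ip{q^{-k}r}{q^{-j}\eb}\ \longrightarrow\ P_j\Lb^0 .
\end{equation}
This follows from Proposition~\ref{prop:correlations} by dominated convergence, since the $k$th term of each sum has norm at most $2c_k\rho_k\rho_j$.

For $j=0$ the limit is $P_0\Lb^0=0$, so \eqref{eq:basic} and $S\succ0$ give $\nn{\delta}\to0$. For every $j$, the left side of \eqref{eq:key} has norm at most $\nn{\delta}\rho_j$ and thus tends to zero. Since $\Lb^0$ is invertible, induction on $j$ gives $P_j=0$ for all $j$.

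\paragraph{(c) Apply informativity.}
Definition~\ref{def:informativity} holds for every pair of parameters, and in particular for the fixed pair $(\vartheta^0,\vs)$. For this pair, $[W(q,\vartheta^0)-W(q,\vs)]z=Q(q)r$ whatever the noise. The deterministic quantity
\[
 \nn{Qr}^2=\sum_{k,l\ge0}\tr\big(Q_k\ip{q^{-k}r}{q^{-l}r}Q_l^\top\big)
\]
converges along the full sequence, because $r$ is bounded and quasi-stationary and $Q$ is stable. By definition its limit is $\bar\E|Qr|^2$, and by step (b) this limit is zero. Informativity gives $W(q,\vs)=W(q,\vartheta^0)$.

Consequently $\delta=0$, and \eqref{eq:freeze} becomes $\nn{\res-\eb}\to0$. Together with $\ip{\eb}{\eb}\to\Lb^0$ and the Cauchy--Schwarz inequality, this gives $\ip{\res}{\res}\to\Lb^0$. \qed

\end{document}
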